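# How Many Sample Moments Does Ordinal Optimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tractable procedures for selecting the best of several stochastic systems summarize each system by two sample moments. We ask how small the probability of false selection can be when tails are heavy and the choice is made from the first $m$ sample moments. With tail index $\nu$ and a statically allocated budget $T$, the optimal order is $T^{-(m-1)(\nu-1)}$. It improves to $T^{-m(\nu-1)}$ when observations are bounded below. Explicit rules without tuning parameters attain these orders, also under dynamic sampling. Higher sample moments therefore help even when their population counterparts are infinite. For shrinking gaps we find the minimax error exponent for every $m$, including its leading constant. Under variance bounds alone, $(1+o(1))\lambda/(2\log\lambda)$ sample moments are necessary and sufficient to attain the Gaussian exponent $\lambda$.

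*Key words:* ranking and selection; heavy tails; sample moments; real-rooted polynomials

## 1. Introduction

A decision maker may draw $T$ samples from $k$ systems with unknown distributions, and must then name the system with the largest mean. Glynn and Juneja (2004) expressed the decay rate of the probability of false selection through cumulant generating functions, which are hard to estimate. Shin, Broadie and Zeevi (2018) therefore based their Welch Divergence (WD) policy, and its adaptive variant (AWD), on sample means and sample variances alone.

Their Theorem 3 supports this choice. For light tails, static allocations and shrinking gaps, the error probability is $e^{-(1+o(1))\lambda}$, where $\lambda$ involves the distributions only through their means and variances. We call $\lambda$ the *Welch exponent*.

Shin et al. also test AWD on Student-$t$ systems, where the error decays only polynomially. Robust estimators applied to the raw data give exponential decay. How much of this loss is forced by compressing the data into moments, and how many moments would prevent it? Higher sample moments look unpromising, since they are dominated by outliers and may estimate nothing finite. That sensitivity turns out to be useful: it measures the outliers well enough to remove their effect on the mean.

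Our contributions are the following.

(i) We construct an estimator from the first $m$ sample moments that is insensitive to any $m-2$ outliers (Proposition 1). For $m=3$ it is
$$\hat\mu_3=\bar x-\frac{\sum_l(x_l-\bar x)^3}{(n-2)\sum_l(x_l-\bar x)^2}.\tag{1}$$

(ii) For fixed gaps and each fixed $m$, we determine the optimal error probability up to a constant factor (Theorem 1). For Student-$t$ systems sampled by WD or AWD, with a fixed share of the budget spent on initial samples, selecting by (1) improves the order from $T^{-(\nu-1)}$ to $T^{-2(\nu-1)}$.

(iii) For shrinking gaps, we show that the minimax exponent is asymptotic to
$$\min\big\{\lambda,\ (m-1)\log\big(m\lambda^{\nu/2}T^{\nu/2-1}\big)\big\},$$
however $m$ varies with $T$ (Theorem 2). This gives the number of moments that the Welch exponent requires (Corollary 1).

In §2 we review earlier work, and in §3 we state the problem. The selection rules appear in §4 and the main results in §5, followed by conclusions in §6. Appendix A proves the main results and Appendix B the auxiliary lemmas.

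## 2. Literature Review

### 2.1. Ordinal Optimization

Much of the fixed-budget literature optimizes the allocation and selects the largest sample mean (Chen et al. 2000, Glynn and Juneja 2004, Shin et al. 2018). Broadie et al. (2007) and Blanchet et al. (2008) study this rule under heavy tails. One large observation then causes the error, as in the classical theory surveyed by Nagaev (1979). This is the one-moment end of our problem.

Wu and Zhou (2018) and Li and Wan (2026) identify a different cause of slow decay. Tracking an estimated optimal allocation can starve a system even under normal sampling. We exclude that effect by giving every system a positive share of the budget.

### 2.2. Robust Estimation and Moment Problems

At the other end the whole sample is available. Finite variance then suffices for estimation with the Gaussian constant (Catoni 2012, Lee and Valiant 2021); see also Devroye et al. (2016) and van Parys and Zwart (2026). Glynn and Juneja (2015) and Agrawal et al. (2020) select among heavy-tailed systems under bounds on *population* moments, with access to the observations themselves. Our results fill in the range between the two ends. We know of no earlier determination of the optimal error in that range.

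Several ingredients have predecessors. The polynomial in §4.2 was studied by Hoskins and Steinerberger (2020), who found its Hermite limit when all moments are finite. Third-moment corrections of the mean appear in Johnson (1978), with a different coefficient and the aim of reducing skewness. Correcting errors from power sums is familiar from algebraic decoding (Peterson 1960). Our count $m-1$ parallels the order barrier of Nørsett and Wolfbrandt (1977) for rational approximations of the exponential with real poles.

Kong and Valiant (2017) and Gan et al. (2018) recover distributions and quantiles from moments on a bounded interval. Our Proposition 2 allows almost $m$ observations of arbitrary size. The proofs also use Fuk–Nagaev truncation, Catoni's exponential-moment argument, and the extremal principle of the Markov moment problem (Krein and Nudelman 1977).

## 3. Problem Formulation

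### 3.1. Policies and Selection Rules

Fix $k\ge2$. System $j$ produces i.i.d. observations $X_{j1},X_{j2},\ldots$ with mean $\mu_j$, independently of the other systems. A policy observes the first $N_j$ of them, where $\sum_jN_j=T$.

A policy is *regular* if $N_j\ge\gamma T$ for all $j$ and some fixed $\gamma>0$. WD and AWD are regular when a fixed fraction of the budget goes to initial samples, as in §7.2.1 of Shin et al. A policy is *static* if $N_j=n_j$ is deterministic and $n_j/T\to\alpha_j>0$.

**Definition 1.** An *$m$-moment rule* selects a system, possibly at random, as a measurable function of the counts $N_j$ and the power sums $\sum_{l\le N_j}X_{jl}^i$, for $1\le i\le m$ and $1\le j\le k$.

We write $\mathrm{FS}_T$ for the event that the selected system is not the best.

### 3.2. Tail Assumption

Fix $\nu\ge2$, constants $\sigma_j>0$, and $K\ge\mathsf E|Z|^\nu$, where $Z$ is standard normal.

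**Assumption 1.** *For each $j$, $\mathrm{Var}(X_{j1})\le\sigma_j^2$ and $\mathsf P(|X_{j1}-\mu_j|>x\sigma_j)\le Kx^{-\nu}$ for all $x>0$.*

For $\nu=2$ this is just a variance bound. Normal distributions satisfy it. So do Student-$t$ and Pareto distributions of index $\nu>2$, for suitable $K$.

### 3.3. The Minimax Problem

For a static policy and $\lambda>0$, put
$$v_j=\sigma_j^2/n_j,\qquad \Delta_{ij}=\sqrt{2\lambda(v_i+v_j)}.$$
Let $\mathcal C_T(\lambda)$ consist of the configurations satisfying Assumption 1 in which some system $i$ has $\mu_i-\mu_j\ge\Delta_{ij}$ for all $j\ne i$. In the notation of Shin et al., this says that $T\rho^G\ge\lambda$ at the given allocation and variances $\sigma_j^2$. Define
$$\mathcal E_m(T,\lambda)=\inf_{m\text{-moment rules}}\ \sup_{\mathcal C_T(\lambda)}\mathsf P(\mathrm{FS}_T).$$
The rule may depend on the parameters of the class. The two-moment approximation predicts $-\log\mathcal E_m\approx\lambda$. The correct exponent will be
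$$\ell=\min\big\{\lambda,\ (m-1)\log\big(m\lambda^{\nu/2}T^{\nu/2-1}\big)\big\}.\tag{2}$$

## 4. The Proposed Selection Rules

### 4.1. Motivation

For Student-$t$ systems, no regular policy can protect the sample mean. With probability of order $T^{1-\nu}$, one of the first $\gamma T$ observations of the best system lies below $-CT$, while the remaining observations among the first $T$ of each system have absolute sum $O(T)$. For large $C$, the largest sample mean then belongs to a wrong system.

The other moments record such an event. Suppose that $n-1$ observations equal $\mu$ and one equals $\mu+y$. With $S^2=n^{-1}\sum_l(x_l-\bar x)^2$,
$$\bar x=\mu+y/n,\qquad S/\sqrt{n-1}=|y|/n.$$
Two moments reveal the size of the displacement, and the third supplies its sign.

### 4.2. A Fixed Number of Moments

For a sample $x_1,\ldots,x_n$ with $n\ge2m$, define
$$J(z)=\frac{m!}{n!}\,\frac{d^{\,n-m}}{dz^{\,n-m}}\prod_{l=1}^n(z-x_l)=\sum_{i=0}^m(-1)^i\frac{\binom mi}{\binom ni}\,e_i(x)\,z^{m-i},\tag{3}$$
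where $e_i$ is the $i$th elementary symmetric polynomial. Newton's identities give $J$ from the first $m$ power sums. By Rolle's theorem its roots $z_1\le\cdots\le z_m$ are real.

Each outlier can draw away at most one root, and the roots drawn away stay apart from one another. We therefore give most weight to roots that lie close together:
$$\hat\mu_m=\frac{\sum_{i\ne j}z_i\,(z_i-z_j)^{-2}}{\sum_{i\ne j}(z_i-z_j)^{-2}}.\tag{4}$$
If $J$ has a multiple root, let $\hat\mu_m$ be the smallest such root.

For $m=2$ the roots are $\bar x\pm S/\sqrt{n-1}$, so $\hat\mu_2=\bar x$. For a centered cubic $z^3+pz+q$, expression (4) equals $-3q/(2p)$, which gives (1).

> **Algorithm 1 (Root rule)**
>
> (Sampling) Run the policy, updating $m$ power sums per system.
>
> (Estimation) Compute $\hat\mu_m$ for each system.
>
> (Selection) Choose a system with the largest estimate.

The *one-sided root rule* uses the smallest root $z_1$ in place of $\hat\mu_m$.

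**Proposition 1 (Removal of outliers).** *For each $m\ge2$ there is a constant $C_m$ with the following property. Let $n\ge2m$ and $B\subset\{1,\ldots,n\}$. Let $\bar x_B$ be the mean of the observations indexed by $B$, and put $b=n^{-1}\big(\sum_{l\in B}(x_l-\bar x_B)^2\big)^{1/2}$.*

*(a) If $B$ omits at most $m-2$ observations, then $|\hat\mu_m-\bar x_B|\le C_mb$.*

*(b) If $B$ omits at most $m-1$ observations, each at least $\bar x_B$, then $|z_1-\bar x_B|\le C_mb$.*

The bounds do not involve the sizes of the omitted observations.

### 4.3. A Growing Number of Moments

For large $m$ we use a different fact. A smooth robust statistic takes almost the same value on every sample with the observed moments.

**Proposition 2 (Stability under moment matching).** *Fix $\eta\in(0,1/2)$ and let $m\ge m_0(\eta)$. Suppose that $x,y\in\mathbb R^n$ have the same first $m$ power sums, and that at most $(1-\eta)m$ entries of $x$ exceed $m^{1-\eta}$ in absolute value. Then*
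$$\Big|\sum_l\arctan y_l-\sum_l\arctan x_l\Big|\le\frac1m\sum_l\log(1+x_l^2).$$

Nothing else is assumed about $y$. For the following rule, put $\beta_{ij}=2\ell/\Delta_{ij}$.

> **Algorithm 2 (Surrogate-sample rule)**
>
> (Reconstruction) For each $j$, take the lexicographically smallest $y_j\in\mathbb R^{n_j}$ with the observed $m$ power sums.
>
> (Estimation) For $i\ne j$, let $\tilde\mu_{ji}$ be the solution $z$ of $\sum_l\arctan\big((y_{jl}-z)/\tau\big)=0$, where $\tau=\sqrt2\,n_j/\beta_{ij}$.
>
> (Selection) Choose the system $i$ with $\tilde\mu_{ij}>\tilde\mu_{ji}$ for all $j\ne i$. If there is none, choose system 1.

For $m\ge2$ the set of matching samples is compact. The reconstruction is thus well defined, and it is measurable because it is semialgebraic.

## 5. Main Theoretical Results and Qualitative Insights

### 5.1. Main Theoretical Results

Theorem 1 treats fixed gaps. Theorem 2 treats the shrinking-gap regime of Shin et al.

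**Theorem 1 (Fixed gaps).** *Let Assumption 1 hold, fix $m\ge2$, and put $r=m-1$.*

*(a) For any configuration with a unique best system and any regular policy, the root rule satisfies*
$$\mathsf P(\mathrm{FS}_T)=O\big(T^{-r(\nu-1)}\big).$$

*(b) Suppose that $X_{11}-\mu_1$ has a density at least $c|x|^{-\nu-1}$ for all large $|x|$, where $c>0$. Fix this noise distribution, the other systems with $\mu_2>\max_{j>2}\mu_j$, a static policy, and $\delta>0$. There is $c'>0$ such that, for large $T$, every $m$-moment rule satisfies*
$$\sup_{\mu_1:\ \delta\le|\mu_1-\mu_2|\le3\delta}\mathsf P(\mathrm{FS}_T)\ge c'\,T^{-r(\nu-1)}.$$

*(c) If all distributions are bounded below, (a) holds with $r=m$ for the one-sided root rule. If the density bound is assumed only for large positive $x$, (b) holds with $r=m$.*

The lower bound applies even to a rule that knows everything except $\mu_1$.

**Theorem 2 (Shrinking gaps).** *Fix a static policy. Let $T\to\infty$, $\lambda\to\infty$ and $\lambda/T\to0$, and let $m\ge2$ depend on $T$ in any way. Then, with $\ell$ as in (2),*
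$$-\log\mathcal E_m(T,\lambda)=(1+o(1))\,\ell.$$
*Algorithm 1 attains this exponent when $m$ is fixed, and Algorithm 2 attains it when $m\to\infty$.*

**Corollary 1 (Number of moments under finite variance).** *Let $\nu=2$.*

*(a) In Theorem 2, $-\log\mathcal E_m\sim\lambda$ if and only if $m\ge(1-o(1))\lambda/(2\log\lambda)$.*

*(b) Consider estimating one mean from $m$ moments of $n$ observations with variance at most $\sigma^2$. Fix $\epsilon\in(0,1)$, let $p\to0$ with $\log(1/p)=o(n)$, and put*
$$m^*=\frac{\log(1/p)}{2\log\log(1/p)}.$$
*If $m\ge(1+\epsilon)m^*$, then eventually some estimator depending on $\sigma$ and $p$ satisfies, for all such distributions,*
$$\mathsf P\Big(|\hat\mu-\mu|>(1+\epsilon)\,\sigma\sqrt{2\log(1/p)/n}\Big)\le p.$$
*If $m\le(1-\epsilon)m^*$, then eventually no estimator does, whatever constant replaces the factor $1+\epsilon$.*

### 5.2. Qualitative Insights

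*The value of the sample variance depends on the tails.* With two heavy tails, the sample mean already has the optimal order among two-moment rules. For outputs that are bounded below, such as waiting times, selecting by $\bar x-S/\sqrt{n-1}$ doubles the power of $T$.

*Each further moment forces one more large observation before an error can occur.* For the two tail indices tested by Shin et al., the optimal orders for Student-$t$ systems are as follows.

| | $m=1,2$ | $m=3$ | $m=4$ |
|---|---|---|---|
| $\nu=2.13$ | $T^{-1.13}$ | $T^{-2.26}$ | $T^{-3.39}$ |
| $\nu=4$ | $T^{-3}$ | $T^{-6}$ | $T^{-9}$ |

*The two-moment approximation has a sharp range of validity.* For fixed $m$ and $\nu>2$, an $m$-moment rule can guarantee the Welch exponent exactly when
$$\lambda\le(1+o(1))\,(m-1)(\nu/2-1)\log T.$$
This is a heavy-tailed counterpart of the boundary sketched in Figure 1 of Shin et al. At $m=2$ it agrees with the classical threshold for sums (Nagaev 1979).

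## 6. Concluding Remarks

The Welch exponent is determined by two population moments. Guaranteeing it under variance bounds alone takes about $\lambda/(2\log\lambda)$ sample moments, and formula (2) gives the best exponent available with fewer.

The lower bounds concern static policies, and some restriction is necessary. A dynamic policy could find a robust winner from the raw data and signal it through the final counts.

Algorithm 1 needs no distributional parameters and only one polynomial of degree $m$ per system. Algorithm 2 uses the parameters of the class, and we make no claim about its computational cost. We have not tested either rule numerically.

# Appendices

## A. Proofs for Main Results

**Proof of Proposition 1.** The roots of $J$ are equivariant under affine maps of the data, so assume $\bar x_B=0$. For an index set $I$ with $|I|\ge m$, let $J_I(z)=e_m\big((z-x_l)_{l\in I}\big)$. This is a positive multiple of (3) for that subsample.

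*Step 1: roots near zero.* Put $n'=|B|$. By (3), the roots of $J_B$ have sum zero and sum of squares
$$\frac{m(m-1)}{n'(n'-1)}\sum_{l\in B}x_l^2.$$
Since $n'-1\ge n/2$, they all lie in $\mathcal I=[-2mb,2mb]$.

Let $I^+$ be obtained by adding an observation $x$ to $I$, and put $d=|I|-m+1$. Then
$$J_{I^+}=J_I+\frac{z-x}{d}J_I',\qquad d\,(z-x)^{d-1}J_{I^+}=\big((z-x)^dJ_I\big)'.\tag{A.1}$$
Apply Rolle's theorem, with multiplicities, to the second identity. The number of roots in $\mathcal I$ falls by at most one. Moreover, the new roots lie in the convex hull of $x$ and the old roots.

In case (b), $J$ therefore has a root in $\mathcal I$ and none to its left, which proves (b). In case (a), $J$ has two roots in $\mathcal I$, so the smallest distance $g$ between two of its roots is at most $4mb$.

*Step 2: distant roots are separated.* In case (a), we claim that for some $C=C(m)$,
$$|z_i|\le C\,(b+|z_i-z_j|)\qquad(i\ne j).\tag{A.2}$$
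If not, after rescaling there is a sequence of samples with $b\to0$, $z_i=1$ and $z_j\to1$. The monic multiples of $J_B$ converge to $z^m$.

By (A.1), a multiple of $J$ is obtained from $J_B$ by at most $m-2$ operators of the form
$$\mathcal Lf=c_0f+(c_0\epsilon z+c_1)f',\qquad c_0^2+c_1^2=1,\quad 0\le\epsilon\le1.$$
Pass to a subsequence on which their number is constant and their parameters converge.

A limiting operator preserves the degree if $c_0\ne0$, and equals $\pm\, d/dz$ otherwise. The successive limit polynomials therefore have degree at least two. They are real-rooted by Hurwitz's theorem.

No such operator creates a new multiple root. Indeed, suppose that $\mathcal Lf$ and its derivative vanish at a real point $z_0$. With $\pi=c_0\epsilon z_0+c_1$, we have at $z_0$
$$c_0f+\pi f'=0,\qquad c_0(1+\epsilon)f'+\pi f''=0.$$
Since $(c_0,\pi)\ne(0,0)$, this gives $ff''=(1+\epsilon)f'^2$. But for nonconstant real-rooted $f$ we have $ff''-f'^2<0$ except at multiple roots. This is clear at simple roots, and elsewhere follows from $(f'/f)'<0$.

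Hence the last limit polynomial has no multiple root other than zero. By Hurwitz's theorem it has one at $1$. This contradiction proves (A.2).

*Step 3.* If $\hat\mu_m$ is a multiple root, (A.2) gives (a) directly. Otherwise, inserting (A.2) into (4) gives $|\hat\mu_m|\le C(b+m^2g)\le C(1+4m^3)b$. □

**Proof of Proposition 2.** Let $g(t)=\#\{l:y_l>t\}-\#\{l:x_l>t\}$. For every smooth $f$,
$$\sum_lf(y_l)-\sum_lf(x_l)=\int f'g.$$
Thus $g$ is orthogonal to all polynomials of degree less than $m$.

Put $L(x)=\sum_l\log(1+\mathrm ix_l)$. Its real part is $\frac12\sum_l\log(1+x_l^2)$ and its imaginary part is $\sum_l\arctan x_l$. Also,
$$W:=L(y)-L(x)=\int\frac{g(t)}{t-\mathrm i}\,dt.$$
For a real polynomial $H$ of degree at most $m$, the quotient $(H(t)-H(\mathrm i))/(t-\mathrm i)$ has degree less than $m$. Hence
$$\operatorname{Im}\big(H(\mathrm i)W\big)=\int\frac{H(t)g(t)}{1+t^2}\,dt.\tag{A.3}$$
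We construct an $H$ that is large at $\mathrm i$ and makes the integrand nonpositive far from zero.

*Step 1: sign changes.* Let $A_0=m^{1-\eta}$. The function $g$ is integer-valued and increases only at entries of $x$, by at most one per entry. A passage from negative to positive values therefore uses at least two entries.

On either half-line outside $[-A_0,A_0]$, the number of sign changes is thus at most one more than the number of entries of $x$ there. Choose points $t_j$, at most $(1-\eta)m+2\le m$ in total, that divide these half-lines into intervals on which $g$ is alternately nonnegative and nonpositive.

Put $\Sigma(A)=\sum_{|t_j|>A}A/|t_j|$. Then $\int_{A_0}^\infty\Sigma(A)\,dA/A\le m$. So we may fix $A\in[A_0,e^{4/\eta}A_0]$ with $\Sigma(A)\le\eta m/4$.

*Step 2: the polynomial.* Let $d=2\lfloor\eta m/8\rfloor$ and $\kappa=(2d)^{-1}\sum_{|t_j|>A}1/t_j$. For large $m$ we have $|\kappa|A\le1$. Define
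$$H_1(t)=(1+\kappa t)^{2d}\prod_{|t_j|>A}(1-t/t_j).$$
On $[-A,A]$ every linear factor is nonnegative, so $1+u\le e^u$ gives $0\le H_1\le1$. Also $|H_1(\mathrm i)|\ge1$, and $H_1g$ does not change sign on either half-line outside $[-A,A]$.

Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$, and set
$$H(t)=\pm\,t^{a}(t-c)^4\,\mathcal T_d(t/A)\,H_1(t).$$
Choose the sign and $a\in\{1,2\}$ so that $Hg\le0$ outside $[-A,A]$. As $c$ ranges over $[-1,1]$, the argument of $(\mathrm i-c)^4$ covers a full circle. Choose $c$ so that $H(\mathrm i)W=\mathrm i\,|H(\mathrm i)W|$. The degree of $H$ is at most $(1-\eta)m+3d+8\le m$.

*Step 3: the estimate.* On $[-A,A]$ we have $|H(t)|\le16A^5|t|$. Since $d$ is even,
$$|H(\mathrm i)|\ge\cosh\big(d\operatorname{arsinh}(1/A)\big)\ge\tfrac12e^{d/(2A)}.$$
The value $|g(t)|$ is at most the number of intervals, from $0$ to an entry of $x$ or $y$, that contain $t$. Consequently
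$$\int\frac{|t|\,|g(t)|}{1+t^2}\,dt\le\operatorname{Re}L(x)+\operatorname{Re}L(y)\le2\operatorname{Re}L(x)+|W|.$$
Now (A.3) gives
$$|W|\le32A^5e^{-d/(2A)}\big(2\operatorname{Re}L(x)+|W|\big).$$
The ratio $d/A$ is at least a constant times $m^\eta$, so the prefactor is $o(1/m)$. Thus $|W|\le2\operatorname{Re}L(x)/m$ for large $m$. Taking imaginary parts completes the proof. □

For the remaining proofs put
$$D=\sqrt{\lambda T},\qquad\Lambda=\log(mD^\nu/T).$$
Then $\Lambda\ge\log(m\lambda)\to\infty$, $\ell=\min\{\lambda,(m-1)\Lambda\}$ and $\Delta_{ij}\asymp D/T$. Implied constants may depend on fixed parameters, but are uniform over distributions satisfying Assumption 1.

Theorem 1 rests on two lemmas.

**Lemma A.1.** *Fix $m\ge2$ and $\epsilon,\gamma,M>0$. Let $\lambda\to\infty$ with $\lambda\le T$. Consider one system satisfying Assumption 1, with observations $\mu+\xi_l$. Let $(r,\hat\mu)=(m-1,\hat\mu_m)$; for a fixed distribution that is bounded below, we also allow $(r,\hat\mu)=(m,z_1)$. Put $\ell_r=\min\{\lambda,r\Lambda\}$.*

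*There is $\eta>0$ such that the following hold with $\bar\xi_l=\xi_l\mathbf 1\{|\xi_l|\le\eta D\}$ and $V_n=\sum_{l\le n}\bar\xi_l$.*

*(a) For $|\theta|\le M\ell_r/D$, we have $\log\mathsf Ee^{\theta\bar\xi_1}\le e^\epsilon\theta^2\sigma^2/2+O(1/T)$.*

*(b) With probability $1-O(e^{-\ell_r})$, the estimate from the first $n$ observations satisfies $|\hat\mu-\mu-V_n/n|\le\epsilon D/T$ for all $n\in[\gamma T,T]$.*

**Lemma A.2.** *Fix $m\ge2$ and $r\in\{m-1,m\}$. There are constants $0<c_0<1<C_0$ with the following property. Let $h>0$, $n\ge C_0$ and $nh^2\ge C_0\sigma^2$. Let $\xi$ have mean zero and variance at most $\sigma^2$. Suppose that its law dominates a constant $f$ times Lebesgue measure on $\{c_0nh\le|x|\le C_0nh\}$; if $r=m$, only the positive half of this set is required.*

*Then every measurable function $\chi\in[0,1]$ of the first $m$ power sums of $n$ independent copies of $\mu+\xi$ satisfies*
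$$\sup_{|\mu|\le h/4}\mathsf E_\mu\chi+\sup_{|\mu-h|\le h/4}\mathsf E_\mu(1-\chi)\ge c_0\,(n^2hf)^r.$$

**Proof of Theorem 1.** We treat both values of $r$ together.

*Upper bound.* Let $\delta$ be the gap between the two largest means. Apply Lemma A.1 with $\lambda=T$, $\epsilon=\delta/4$ and $M=4/(\gamma\delta)$. Then $D=T$ and $\ell_r=r(\nu-1)\log T+O(1)$.

A false selection requires some estimate to err by at least $\delta/2$. Outside the exceptional events of part (b), that system has $\max_{n\le T}|V_n|\ge\gamma\delta T/4$. Apply the maximal inequality for exponential supermartingales, using part (a) with $\theta=\pm M\ell_r/T$. This bounds the probability of the last event by
$$2\exp\{-\ell_r+O(\ell_r^2/T)+O(1)\}=O\big(T^{-r(\nu-1)}\big).$$
All events used are uniform in $n$, so the policy may be dynamic.

*Lower bound.* Put $h=4\delta$ and translate so that $\mu_2=h/2$. Let $\chi$ be the conditional probability of selecting system 1 given its power sums. It does not depend on $\mu_1$. Lemma A.2 applies with $n=n_1$ and $f=c\,(C_0nh)^{-\nu-1}$. Both expectations in that lemma are lower bounds on error probabilities, and $n^2hf\asymp T^{1-\nu}$. □

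Theorem 2 also needs a construction whose constants do not grow with $m$.

**Lemma A.3.** *Let $\eta\in(0,1)$, $m\ge4/\eta$ and $R=\lceil(1+\eta)m\rceil$. For an integer $N\ge1$ and $h>0$, put $Y=2Nh/\eta$. There are $a,a'\in[-Y,Y]^R$ such that $N$ copies of $0$ followed by $a$, and $N$ copies of $h$ followed by $a'$, have the same first $m$ power sums.*

**Proof of Theorem 2.** By passing to subsequences, it suffices to treat fixed $m$ and $m\to\infty$.

For the upper bounds, let $i$ be the best system and fix $j\ne i$. Write $\Delta=\Delta_{ij}$ and $\beta=\beta_{ij}$, so that
$$\beta\Delta=2\ell,\qquad\beta^2(v_i+v_j)/2=\ell^2/\lambda\le\ell.\tag{A.4}$$
As $k$ is fixed, it is enough to bound the probability that $j$ ties or beats $i$.

*Upper bound, fixed $m$.* Apply Lemma A.1 to both systems, with $r=m-1$ and small $\epsilon$. Choose $M$ so that $\beta/n_i$ and $\beta/n_j$ are at most $M\ell/D$. Outside an event of probability $O(e^{-\ell})$, an error requires
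$$V^{(j)}_{n_j}/n_j-V^{(i)}_{n_i}/n_i\ge\Delta-2\epsilon D/T.$$
By (A.4), Chernoff's bound with parameter $\beta$ gives this event probability at most
$$\exp\{-2\ell+O(\epsilon)\ell+e^\epsilon\ell+O(1)\}.$$
The rule does not depend on $\epsilon$, so we may let $\epsilon\downarrow0$.

*Upper bound, $m\to\infty$.* Fix a small $\eta<1/\nu$ and let $u\in[0,\Delta]$. Put $n=n_j$, $\tau=\sqrt2\,n/\beta$ and $x_l=(X_{jl}-\mu_j-u)/\tau$. Then $\tau\asymp D/\ell$ and $u/\tau\to0$. Since $\ell=o(T)$,
$$n\,\mathsf Ex_1^2\le\beta^2v_j/2+2\ell^2/n=\beta^2v_j/2+o(\ell).\tag{A.5}$$

We discard two events. The first is $\sum_l\log(1+x_l^2)>3\ell$. By (A.4), (A.5) and Markov's inequality, its probability is at most $e^{-\ell}$.

The second is that more than $(1-\eta)m$ entries satisfy $|x_l|>m^{1-\eta}$. Let $q=\mathsf P(|x_1|>m^{1-\eta})$. Using $\ell\le m\Lambda$ and $m\le e^\Lambda$,
$$\frac{nq}{m}=O\Big(\frac Tm\Big(\frac{\ell}{Dm^{1-\eta}}\Big)^{\nu}\Big)=O\big(\Lambda^\nu e^{-(1-\eta\nu)\Lambda}\big).$$
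With $s=\lceil(1-\eta)m\rceil$, this event has probability at most $(enq/s)^s\le e^{-(1-O(\eta))\ell}$.

Outside these events, Proposition 2 applies to $x$ and the sample $(y_{jl}-\mu_j-u)/\tau$. It shows that $\tilde\mu_{ji}-\mu_j\ge u$ implies
$$E_j(u):\qquad\sum_l\arctan x_l\ge-3\ell/m.$$
For all real $x$,
$$\sqrt2\arctan x\le\log(1+\sqrt2\,x+x^2).$$
Indeed, the right side minus the left side vanishes at zero, and its derivative has the sign of $x^3$. Markov's inequality and (A.5) now give
$$\mathsf P(E_j(u))\le\exp\{-\beta u+\beta^2v_j/2+o(\ell)\}.\tag{A.6}$$
The symmetric statement holds for $\mu_i-\tilde\mu_{ij}\ge u$.

An error requires these two deviations to sum to at least $\Delta$. Fix an integer $M$. Either one deviation is at least $\Delta$, or they are at least $a\Delta/M$ and $(M-1-a)\Delta/M$ for some $a\in\{0,\ldots,M-1\}$. By independence, (A.4) and (A.6), the error probability is at most
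$$e^{-(1-2/M-o(1))\ell}+e^{-(1-O(\eta))\ell}.$$
Let $M\to\infty$ and $\eta\downarrow0$.

For the lower bounds, write $\Delta=\Delta_{12}$, $n=n_1$ and $\sigma=\sigma_1$. Systems $j\ge2$ are normal with variance $\sigma_j^2$. Systems $j\ge3$ have sufficiently low means, identical in the configurations being compared.

*Gaussian lower bound.* Let system 1 also be normal, and put $v=v_1+v_2$. Compare $(\mu_1,\mu_2)=\pm(\Delta v_1/v,\,-\Delta v_2/v)$. The squared Mahalanobis distance between the two laws of the data is $4\Delta^2/v=8\lambda$. By the Neyman–Pearson lemma,
$$\mathcal E_m\ge\mathsf P(Z>\sqrt{2\lambda})=e^{-(1+o(1))\lambda}.$$

It remains to show that $\mathcal E_m\ge e^{-(1+o(1))(m-1)\Lambda}$ when $(m-1)\Lambda\le\lambda$. In that case $m=o(T)$. Put $h=4\Delta$ and $\mu_2=h/2$.

We use the following observation. Suppose that $2Y\ge\sigma$, and that a law on $[-Y,Y]$ has an atom of mass at least $1-q$, where
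$$q=(\sigma/2Y)^\nu.$$
Its variance is at most $4Y^2q\le\sigma^2$, and its mean is within $\sigma^2/(2Y)\le\sigma$ of the atom. For $x\ge1$, a deviation exceeding $x\sigma$ has probability at most $q\mathbf 1\{x\sigma<2Y\}\le x^{-\nu}$. So the law satisfies Assumption 1.

*Lower bound, fixed $m$.* Take $Y=C_0nh\asymp D$. Let the noise of system 1 be uniform on $[-Y,Y]$ with probability $q$, and zero otherwise. Since $nh^2\asymp\lambda\to\infty$, Lemma A.2 applies with $r=m-1$ and $f=q/(2Y)$. All configurations involved lie in $\mathcal C_T(\lambda)$. Finally, $n^2hf\asymp nq\asymp e^{-\Lambda}$, which gives the bound.

*Lower bound, $m\to\infty$.* Apply Lemma A.3 with $N=n-R$, so that again $Y\asymp D$. Let $F$ put mass $1-q$ at $0$ and mass $q/R$ at each $a_l$. Let $F'$ put mass $1-q$ at $h$ and mass $q/R$ at each $a_l'$.

Their means are $o(\Delta)$ and $h+o(\Delta)$. Used for system 1, they give two configurations in $\mathcal C_T(\lambda)$ with different best systems.

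We have $R\le n/2$, $nq\to0$ and $nq/R\asymp e^{-\Lambda}$. Under either law, the data are a permutation of the corresponding sample in Lemma A.3 with probability at least
$$\frac{n!}{(n-R)!}\Big(\frac qR\Big)^R(1-q)^{n}\ge\frac12\Big(\frac{nq}{2R}\Big)^R=e^{-(1+\eta+o(1))m\Lambda}.\tag{A.7}$$
These two samples have equal power sums, and the other systems have the same laws in both configurations. The two error probabilities therefore sum to at least (A.7). Let $\eta\downarrow0$. □

**Proof of Corollary 1.** The function $(m-1)\log(m\lambda)$ increases in $m$, and is asymptotic to $2c\lambda$ when $m\sim c\lambda/\log\lambda$. This proves (a).

For sufficiency in (b), take $T=n$, $\lambda=(1+\epsilon)\log(1/p)$, $\Delta=\sigma\sqrt{2\lambda/n}$ and $\beta=2\ell/\Delta$. Then $\ell\sim\lambda$. The one-system argument leading to (A.6), with $u=\Delta$ and both signs, bounds the failure probability by $e^{-(1-o(1))\lambda}\le p$.

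For necessity, we may take $m=\lfloor(1-\epsilon)m^*\rfloor$. Let $\lambda=C\log(1/p)$ for any fixed $C$, and define $\Delta$ as before. The laws $F$ and $F'$ have means more than $2\Delta$ apart. By (A.7), they produce the same moments with probability at least $p^{(1-\epsilon)(1+\eta)+o(1)}$. This exceeds $2p$ for small $\eta$. So under one of the two laws, any estimator errs by more than $\Delta$ with probability greater than $p$. □

## B. Proofs for Auxiliary Lemmas

**Proof of Lemma A.1.** Put $\epsilon_1=\epsilon\gamma/(C_m+m)$. Choose $\eta$ so that $rM\eta\le1/2$ and $r\eta^2/\epsilon_1^2\le1/2$. Recall that $D^{-\nu}=me^{-\Lambda}/T$ and $\ell_r/D^2\le1/T$.

(a) Use $e^u\le1+u+e^\epsilon u^2/2+e^u\mathbf 1\{u>\epsilon\}$ with $u=\theta\bar\xi_1$. Since $|\mathsf E\bar\xi_1|\le\sigma^2/(\eta D)$, the linear term has expectation $O(1/T)$. The last term has expectation at most
$$e^{M\eta\ell_r}K\Big(\frac{\sigma M\ell_r}{\epsilon D}\Big)^\nu=O\big(\Lambda^\nu e^{-\Lambda/2}/T\big)=O(1/T).$$

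(b) The probability that at least $r$ of $\xi_1,\ldots,\xi_T$ exceed $\eta D$ in absolute value is at most $\big(TK(\sigma/\eta D)^\nu\big)^r=O(e^{-r\Lambda})$.

Next put $Q=\sum_{l\le T}\bar\xi_l^2$ and $\vartheta=\ell_r/(\epsilon_1D)^2$. Since $e^u\le1+2u$ on $[0,1]$,
$$\mathsf Ee^{\vartheta\bar\xi_1^2}\le1+2\vartheta\sigma^2+e^{\eta^2\ell_r/\epsilon_1^2}K(\sigma^2\vartheta)^{\nu/2}=1+O(1/T).$$
Hence $\mathsf P(Q>\epsilon_1^2D^2)=O(e^{-\ell_r})$.

Outside these two events, apply Proposition 1 with $B=\{l\le n:|\xi_l|\le\eta D\}$. If the distribution is bounded below and $T$ is large, every omitted observation exceeds every retained one, as part (b) of that proposition requires.

The retained mean is $\mu+V_n/|B|$. By the Cauchy–Schwarz inequality, it differs from $\mu+V_n/n$ by at most $m\sqrt Q/n$. Therefore
$$|\hat\mu-\mu-V_n/n|\le(C_m+m)\sqrt Q/n\le\epsilon D/T.\qquad\square$$

**Proof of Lemma A.2.**

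*Step 1: two sets of outliers.* We construct $a,a'\in\mathbb R^r$, each with distinct nonzero entries, all positive if $r=m$, such that
$$\sum_la_l=1+\sum_la_l',\qquad\sum_la_l^i=\sum_l(a_l')^i\quad(2\le i\le m).\tag{B.1}$$
For large $M$, let
$$G(z)=z\prod_{l=0}^{m-2}(z-M^l)\ \text{ if }r=m-1,\qquad G(z)=\prod_{l=1}^m(z-M^l)\ \text{ if }r=m.$$
Both $G(z)$ and $G(z+1)$ have exactly $r$ nonzero roots, with moduli asymptotic to consecutive powers of $M$.

With $\partial=d/dz$, write $G(z)=\phi(\partial)z^m$ and $G(z+1)=\tilde\phi(\partial)z^m$. Here $\phi$ and $\tilde\phi$ are real polynomials of degree $r$ with constant term one.

The coefficient of $w^i$ in either polynomial is $(-1)^i(m-i)!/m!$ times the $i$th elementary symmetric function of the corresponding roots. That function is asymptotic to the product of the $i$ roots of largest modulus. Ratios of successive coefficients are thus of the order of successively decreasing powers of $M$.

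For large $M$, each term therefore dominates the sum of the others on some circle. By Rouché's theorem, the $r$ zeros have distinct moduli, so they are real and simple. If $r=m$, the coefficients alternate in sign and the zeros are positive.

Write $\phi(w)=\prod_l(1-a_lw)$ and $\tilde\phi(w)=\prod_l(1-a_l'w)$. Translation by one is the operator $e^\partial$, so $\tilde\phi(w)=e^w\phi(w)+O(w^{m+1})$. Taking logarithms gives (B.1).

*Step 2: overlapping moment vectors.* Suppose that $r=m-1$, and write $\mu=hu$. Single out $r$ observations and write them as $nhw_1,\ldots,nhw_r$. Write the others as $hu+nh\zeta_l$. The $i$th power sum divided by $(nh)^i$ is
$$\Phi_i(u,w)=\sum_{l\le r}w_l^i+\sum_{l\le n-r}(u/n+\zeta_l)^i.$$
Regard $\chi$ as a function of $\Phi$.

For small $\epsilon>0$, let $\Omega$ be the event that $|\sum_l\zeta_l|\le\epsilon$ and $\sum_l\zeta_l^2\le\epsilon^2$. Its probability is at least $1-2\sigma^2/(\epsilon^2nh^2)$, which is at least $1/2$ for large $C_0$. On $\Omega$, for $n\ge\epsilon^{-2}$ and $|u|\le2$, the map $\Phi$ is within $O(\epsilon)$ in the $C^1$ norm of
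$$\Phi^0(u,w)=\Big(u+\sum_lw_l,\ \sum_lw_l^2,\ \ldots,\ \sum_lw_l^m\Big).$$
By (B.1), $\Phi^0(0,a)=\Phi^0(1,a')$. The Jacobian determinant is $\pm\, m!\prod_lw_l\prod_{l<l'}(w_l-w_{l'})$, which is nonzero at both points.

Choose small balls $U$ and $U'$ around these points. On them we require that $u$ is within $1/4$ of its central value, and that $w_-\le|w_l|\le w_+$ for some constants $w_\pm>0$. The inverse function theorem is stable under small $C^1$ perturbations. So we may fix $\epsilon<w_-/2$ and a ball $V$ such that, on $\Omega$, both $\Phi(U)$ and $\Phi(U')$ contain $V$. The Jacobians are bounded by a constant $C$, and change of variables gives
$$\int_U\chi(\Phi)\ge C^{-1}\int_V\chi,\qquad\int_{U'}\big(1-\chi(\Phi)\big)\ge C^{-1}\int_V(1-\chi).\tag{B.2}$$

*Step 3: probabilities.* For large $n$, the noise of a singled-out observation, divided by $nh$, has modulus in $[w_-/2,\,2w_+]$. Take $c_0\le w_-/2$ and $C_0\ge2w_+$. The law of each $w_l$ then dominates $nhf$ times Lebesgue measure on the relevant set.

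Different choices of the $r$ positions give disjoint events, because $|\zeta_l|\le\epsilon<w_-/2$ on $\Omega$. Summing (B.2) over these choices yields
$$\int_{|u|\le1/4}\mathsf E_{hu}\chi\,du+\int_{|u-1|\le1/4}\mathsf E_{hu}(1-\chi)\,du\ \ge\ \binom nr(nhf)^r\,\frac{\operatorname{vol}(V)}{2C}.$$
This proves the claim for $r=m-1$, after decreasing $c_0$.

For $r=m$, hold $u$ fixed at $0$ and at $1$, and use the maps $w\mapsto\Phi(u,w)$ on small balls around $a$ and $a'$ in the positive orthant. Their limiting Jacobians are nonzero Vandermonde determinants. Steps 2 and 3 then apply with no integration over $u$. □

**Proof of Lemma A.3.** Let $P$ be a polynomial of degree at most $m$, and let $\|P\|$ be its maximum modulus on $[-Y,Y]$. Bernstein's inequality states that $|P'(t)|\le m\|P\|/\sqrt{Y^2-t^2}$. As $h\le Y/2$, the functional $P\mapsto N(P(h)-P(0))$ has norm at most $2Nhm/Y=\eta m$.

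The dual unit ball is the convex hull of the signed point evaluations. By Carathéodory's theorem, there are $t_i\in[-Y,Y]$ and $c_i\in\mathbb R$ with
$$N\big(P(h)-P(0)\big)=\sum_{i=1}^{m+2}c_iP(t_i),\qquad\sum_i|c_i|\le\eta m.$$
Taking $P=1$ shows that $\sum_ic_i=0$. The step function $f(t)=\sum_ic_i\mathbf 1\{t_i>t\}$ thus vanishes outside $[-Y,Y]$, and $\int P'f=N(P(h)-P(0))$.

We round $f$ to integer values without changing these integrals. Its integer part $\lfloor f\rfloor$ has total variation at most $\eta m+m+2$.

For the fractional part, consider the compact convex set of vectors $\big(\int_{-Y}^Y\chi(t)t^i\,dt\big)_{i=0}^m$ with $0\le\chi\le1$. Among those whose first $m$ coordinates agree with those of $f-\lfloor f\rfloor$, take one with the largest last coordinate. It is a boundary point, so its $\chi$ maximizes $\int\chi Q$ for some nonzero polynomial $Q$ of degree at most $m$.

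Thus $\chi$ is almost everywhere the indicator of $\{Q>0\}\cap[-Y,Y]$. Its right-continuous version has total variation at most $m+2$.

The integer-valued step function $g=\lfloor f\rfloor+\chi$ satisfies $\int P'g=\int P'f$. Its total variation is at most $(2+\eta)m+4\le2R$. List its unit downward steps as $a_l$ and its unit upward steps as $a_l'$. The lists have equal length, and we pad both with zeros to length $R$. Then
$$\sum_lP(a_l)-\sum_lP(a_l')=\int P'g=N\big(P(h)-P(0)\big).$$
Taking $P(t)=t^i$ for $1\le i\le m$ proves the lemma. □
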